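\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\fh}{\mathfrak h}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\tp}{\mathsf T}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Fourier criterion for the extremality of mutually unbiased bases\\
under weak generic Pauli anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an isotropic Gaussian Hamiltonian, a complete system of mutually unbiased
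bases (MUBs) samples a stochastically largest maximal energy among unions of
$d+1$ orthonormal bases. Semre and Frankel, who proved this, asked which
anisotropic ensembles obey the same principle. We answer the question for weak
generic anisotropy with independent Pauli coefficients, in every prime-power
dimension. Let the coefficient variances be $1+\varepsilon a_x$, where $a$ has
mean zero and no repeated values other than $a_x=a_{-x}$. For all sufficiently
small $\varepsilon\ne0$, every union is stochastically dominated by some
complete MUB if and only if the symplectic Fourier transform of $a$ is $-a$.
Such $a$ exist exactly when $d\ge4$, and for them, in prime dimension, the
standard MUB is the unique maximizer. The principle also survives a weak Kramers
time-reversal anisotropy on two or more qubits. For Sachdev--Ye--Kitaev
Hamiltonians of fixed degree it fails: the best complete MUB asymptotically has
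the same expected maximum as the best single basis, a factor $\sqrt2$ below the
best union.
\end{abstract}

\section{Introduction}

Two orthonormal bases of $\C^d$ are mutually unbiased when every transition
probability between them equals $1/d$. A \emph{complete MUB} is a family of
$d+1$ pairwise unbiased bases. Complete MUBs can be built from Pauli operators
whenever $d$ is a prime power \cite{WF,BBRV}. They are projective $2$-designs
\cite{KR}, and they have been proposed as starting points for variational
energy searches \cite{AMM}.

Let $H$ be a centered Gaussian traceless Hamiltonian with covariance operator
$\Sigma$, and put $X_\psi=\langle\psi|H|\psi\rangle$. By a \emph{union} we mean
a labeled list $\cS$ of $d+1$ orthonormal bases. Write
\[
 M_\cS=\max_{\psi\in\cS}X_\psi,\qquad F_\cS(t)=\Prob(M_\cS\le t),\qquad
 W(\cS)=\E M_\cS .
\]
A union $\cM$ \emph{dominates} $\cS$ if $F_\cS(t)\ge F_\cM(t)$ for all $t$. We
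say that the \emph{MUB principle} holds for $\Sigma$ if every union is dominated
by some complete MUB. Semre and Frankel \cite{SF} proved the principle for
$\Sigma=I$. As the main continuation of their work, they proposed determining
which anisotropic ensembles satisfy an analogous statement.

Their proof uses two consequences of isotropy: the energies of every basis have
the same joint law, and unbiased bases have independent energies. The
correlation inequality of Nakamura and Tsuji \cite{NT}, which extends Royen's
theorem \cite{Royen} to centered convex sets, then applies. Anisotropy removes
both facts, and more recent Gaussian comparisons do not replace them. Mulgund's
theorem \cite{Mulgund} bounds a maximum of equal-variance variables by that of a
single regular simplex, which no union realizes. Comparisons in the positive
semidefinite order \cite[Lemma~1.13]{MNT} cannot separate covariance matrices
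with the same diagonal.

Our main theorem gives an exact criterion. Let $d=p^n$, and let the coefficient
of the normalized Pauli operator labeled by $x\in\mathbb F_p^{2n}\setminus\{0\}$
have variance $1+\varepsilon a_x$. The coefficients are independent, subject to
Hermiticity. Assume that $\sum_xa_x=0$ and that $a_x\ne a_y$ for $x\ne\pm y$, and
set $a_0=0$. Then, for all sufficiently small $\varepsilon\ne0$,
\begin{equation}\label{eq:criterion}
 \text{the MUB principle holds}\iff\widehat a=-a,\qquad
 \widehat a_x=\frac1d\sum_y e^{2\pi i[x,y]/p}\,a_y ,
\end{equation}
where $[\cdot,\cdot]$ is the symplectic form. One range of $\varepsilon$ serves
all unions and all thresholds. The equation $\widehat a=-a$ has nonzero
solutions with $a_0=0$ exactly when $d\ge4$, and for large $d$ they account for
about half of the dimensions of the space of Pauli anisotropies.

The mechanism differs from the isotropic one. The equation $\widehat a=-a$ says
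that all pure states have the same energy variance. The anisotropy then has a
fixed Hilbert--Schmidt norm, which a complete MUB divides between correlations
across bases and distortion within bases. Both kinds of deviation raise
$F_\cS(t)$ to leading order or trade against each other, and the optimal systems
are those that place all of it \emph{within} bases. So the theorem cannot come
from making each block as regular as possible and then applying a correlation
inequality. It rests instead on a fourth-moment inequality for the Gaussian
measure on a simplex. That inequality shows that distortion within a basis is
strictly cheaper than the same amount of correlation across bases.

Section~\ref{sec:geometry} describes the ensembles and their block covariances.
Section~\ref{sec:extremality} proves \eqref{eq:criterion}.
Section~\ref{sec:boundary} treats strongly anisotropic Hamiltonians and computes
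the loss of complete MUBs in the Sachdev--Ye--Kitaev (SYK) model.
Section~\ref{sec:discussion} discusses the role of the design property and the
remaining questions.

\section{Pauli-invariant ensembles and the induced Gaussian process}
\label{sec:geometry}

\subsection{Anti-self-dual profiles and constant variance}

Let $\fh$ be the space of traceless Hermitian matrices, of dimension
$\nu=d^2-1$. Matrix norms and inner products are Hilbert--Schmidt unless stated
otherwise. With $Q_\psi=|\psi\rangle\langle\psi|-I/d$, the covariance of $X_\psi$
and $X_\phi$ is $\langle Q_\psi,\Sigma Q_\phi\rangle$.

For $d=p^n$, the Pauli operators $W_x$ satisfy
$W_xW_y=e^{2\pi i[x,y]/p}W_yW_x$. A \emph{profile} is a real even function $a$
on $\mathbb F_p^{2n}$ with $a_0=0$ and $\sum_xa_x=0$. It defines a traceless
self-adjoint operator $A$ on $\fh$ by $AW_x=a_xW_x$, and we put
\[
 \Sigma_\varepsilon=I+\varepsilon A .
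\]
Up to scale, every nonzero covariance invariant under Pauli conjugation has this
form. A profile is \emph{simple} if $a_x\ne a_y$ for all nonzero $x\ne\pm y$. It
is \emph{anti-self-dual} if $\widehat a=-a$.

A \emph{stabilizer basis} is the joint eigenbasis of $\{W_x:x\in L\}$ for a
Lagrangian subspace $L$. Its centered projectors span the Hermitian part of
$\operatorname{span}\{W_x:0\ne x\in L\}$, which is $A$-invariant. The Pauli group
permutes the states of such a basis transitively. A \emph{stabilizer MUB} is a
complete MUB made of stabilizer bases. One always exists \cite{BBRV}. For prime
$d$ there is only one, the standard MUB, because there are only $d+1$
Lagrangians.

\begin{lemma}[Constant variance]\label{lem:fourier}
For a profile $a$, the function $\psi\mapsto\langle Q_\psi,AQ_\psi\rangle$ is
constant if and only if $\widehat a=-a$, and it is then zero. The anti-self-dual
profiles form a space of dimension $(d+1)(d-2)/2$ for $p=2$, and $(d+1)(d-3)/4$
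for odd $p$. For $d\ge4$, all of them outside finitely many hyperplanes are
simple.
\end{lemma}

\begin{proof}
The Haar mean of the function is a multiple of $\Tr A=0$, so it is constant only
if it vanishes. Put $T_a=\sum_xa_xW_x\otimes W_x^\dagger$. Then
\[
 d\,\langle Q_\psi,AQ_\psi\rangle
 =\langle\psi\otimes\psi|T_a|\psi\otimes\psi\rangle .
\]
The swap operator $\mathsf S=d^{-1}\sum_xW_x\otimes W_x^\dagger$ commutes with
$T_a$, and the commutation relations give $\mathsf ST_a=T_{\widehat a}$. By
polarization, the function vanishes exactly when $T_a$ vanishes on symmetric
tensors, that is, when $(I+\mathsf S)T_a=T_{a+\widehat a}=0$.

On real even functions the Fourier transform is a symmetric involution of trace
$d$. That space has dimension $d^2$ for $p=2$ and $(d^2+1)/2$ otherwise. Its
$(-1)$-eigenspace thus has dimension $d(d-1)/2$ or $(d-1)^2/4$. The condition
$a_0=0$ removes one dimension and implies $\sum_xa_x=0$.

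For nonzero $x\ne\pm y$, let $g=\delta_x+\delta_{-x}-\delta_y-\delta_{-y}$. Then
$\widehat g_x\le4/d$, while $g_x=2$ for $p=2$ and $g_x=1$ for odd $p$. Hence
$g\ne\widehat g$ when $d\ge4$. The anti-self-dual profile $a=g-\widehat g$ has
$2(a_x-a_y)=\langle a,g\rangle=\frac12\|a\|^2>0$. So $a_x=a_y$ is a nontrivial
linear condition.
\end{proof}

The first assertion is the dual form of the known Fourier self-duality of
$x\mapsto|\langle\psi|W_x|\psi\rangle|^2$; see \cite{GNW}.

One non-simple profile has a direct physical meaning. For $d=2^n\ge4$, let
$\Theta$ be complex conjugation followed by $i\sigma_y$ on the first qubit. Then
$\Theta^2=-I$ and $\langle\psi|\Theta\phi\rangle=-\langle\phi|\Theta\psi\rangle$,
and conjugation by $\Theta$ sends each Hermitian Pauli operator to $\pm$ itself.
The \emph{Kramers profile} is given by
\[
 A(H)=\Theta H\Theta^{-1}+\frac{H}{d-1}.
\]
It satisfies $\langle Q_\psi,AQ_\psi\rangle=0$ because $\psi\perp\Theta\psi$. The
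ensemble $\Sigma_\varepsilon$ gives one variance to the terms that are even
under time reversal and another to the odd terms.

We call a profile \emph{admissible} if it is simple and anti-self-dual, or if it
is the Kramers profile. In either case $d\ge4$.

\subsection{Bases as distorted simplex blocks}

We use the block representation of \cite{SF}. Fix $v_1,\dots,v_d\in\R^{d-1}$
with $v_i\cdot v_j=\delta_{ij}-1/d$. Then $\sum_iv_i=0$ and
$\sum_iv_iv_i^\tp=I$. Put
\[
 \Delta=\{u:v_i\cdot u\le1\text{ for all }i\},\qquad
 K=\Delta^{d+1}\subset\R^\nu .
\]
For a union $\cS=(\psi_{\alpha i})$, let $V_\alpha:\R^{d-1}\to\fh$ be the
isometry with $V_\alpha v_i=Q_{\psi_{\alpha i}}$, and let
$V=(V_1,\dots,V_{d+1})$. For $t>0$ we have $F_\cS(t)=\Prob(V^\tp H\in tK)$. Under
$\Sigma_\varepsilon$, the vector $V^\tp H$ has covariance
\[
 R_\cS=I+C+\varepsilon A_\cS,\qquad C=V^\tp V-I,\qquad A_\cS=V^\tp AV .
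\]
Superscripts $\dg$ and $\off$ denote the block-diagonal and off-diagonal parts
of a matrix. Thus $C^\dg=0$. Define
\[
 c=\|C\|,\qquad b=\|A_\cS^\off\|,\qquad \delta^2=c^2+\varepsilon^2b^2 .
\]
Complete MUBs are the unions with $c=0$, and stabilizer MUBs have $b=c=0$. Take
a polar decomposition $V=U(I+C)^{1/2}$ with $U$ orthogonal, and put
$\widetilde A=U^\tp AU$. Implied constants below depend only on $d$ and $a$. Note
that $b,c=O(1)$.

\begin{lemma}[Conservation of anisotropy]\label{lem:conservation}
If $\widehat a=-a$, then every union satisfies $\Tr(C\widetilde A)=0$,
$\widetilde A=A_\cS^\dg+O(b+c)$, and
\begin{align}
 \|C+\varepsilon A_\cS^\off\|^2&=\delta^2+O(|\varepsilon|c^2),\label{eq:off}\\
 \|A_\cS^\dg\|^2&=\|A\|^2-b^2+O(c^2+bc).\label{eq:dg}
\end{align}
\end{lemma}

\begin{proof}
We have $A_\cS=(I+C)^{1/2}\widetilde A(I+C)^{1/2}=\widetilde A+O(c)$. By
Lemma~\ref{lem:fourier},
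$\Tr A_\cS=\sum_{\psi\in\cS}\langle Q_\psi,AQ_\psi\rangle=0$. Since
$\Tr\widetilde A=0$, this gives $\Tr(C\widetilde A)=0$. Hence
$\Tr(CA_\cS)=\Tr(C^2\widetilde A)=O(c^2)$, which is \eqref{eq:off}. Next,
\[
 \|A_\cS\|^2=\|A\|^2+2\Tr(C\widetilde A^2)+O(c^2).
\]
The off-diagonal blocks of $\widetilde A^2$ are $O(b+c)$, and \eqref{eq:dg}
follows.
\end{proof}

Equation \eqref{eq:off} shows that a small bias between the bases cannot cancel
the correlations that the anisotropy creates.

\subsection{Rounding to a stabilizer MUB}

\begin{lemma}[Quadratic rounding]\label{lem:rounding}
Let $a$ be admissible. For every union $\cS$ there is a labeled stabilizer MUB
$\cM=\cM(\cS)$ with
\begin{equation}\label{eq:rounding}
 \|A_\cS^\dg-A_\cM\|=O(b^2+c^2).
\end{equation}
For simple $a$, the unions with $b=c=0$ are the stabilizer MUBs. For the Kramers
profile, they are the complete MUBs in which $\Theta$ permutes the states of each
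basis.
\end{lemma}

\begin{proof}
Let $a$ be simple and suppose that $b=c=0$. The range of each $V_\alpha$ is then
$A$-invariant. It is therefore spanned by eigenvectors of $A$, which have the
form $zW_x+\bar zW_x^\dagger$. These eigenvectors commute, since they are diagonal
in one basis. Their labels must then satisfy $[x,y]=0$. This is immediate for
$p=2$. For odd $p$ and $[x,y]\ne0$, the commutator would have nonzero
coefficients on the four distinct operators $W_{\pm x\pm y}$. So the labels lie
in a Lagrangian, and a dimension count shows that the basis is a stabilizer
basis.

The bound \eqref{eq:rounding} is trivial when $b+c$ is bounded below. By
compactness we may therefore assume that $\cS$ is close to a labeled stabilizer
MUB $\cM$. Let $\Pi_\alpha$ be the projection of $\fh$ onto the matrices that are
diagonal in basis $\alpha$ of $\cM$, and put $Z=(I-\Pi_\alpha)V_\alpha$. From
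$VV^\tp=I+O(c)$ we get $AV_\alpha=V_\alpha(A_\cS)_{\alpha\alpha}+O(b+c)$. As
$\Pi_\alpha$ commutes with $A$,
\[
 AZ-Z(A_\cS)_{\alpha\alpha}=O(b+c).
\]
The spectrum of $(A_\cS)_{\alpha\alpha}$ is close to that of $A$ on
$\operatorname{ran}\Pi_\alpha$. By simplicity, it is separated from the spectrum
of $A$ on $\ker\Pi_\alpha$. Thus $Z=O(b+c)$.

Write $\psi_{\alpha i}$ in basis $\alpha$ of $\cM$. Its $i$th amplitude has
modulus close to one, so all its other amplitudes are $O(b+c)$. The projector
onto $\psi_{\alpha i}$ therefore differs from the corresponding projector of
$\cM$ by $O(b+c)$ off the diagonal and by $O(b^2+c^2)$ on it. Since $A$ preserves
the splitting into diagonal and off-diagonal matrices, \eqref{eq:rounding}
follows.

For the Kramers profile, put
$B^\alpha_{ij}=|\langle\psi_{\alpha i}|\Theta\psi_{\alpha j}\rangle|^2$. This
matrix is symmetric and doubly stochastic, with zero diagonal. For $i\ne j$,
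\[
 v_i^\tp(A_\cS)_{\alpha\alpha}v_j=B^\alpha_{ij}-\frac1{d-1}.
\]
In a stabilizer basis, $B^\alpha$ is the matrix of a perfect matching. Comparing
with a stabilizer MUB and using \eqref{eq:dg}, we find
\[
 \sum_{\alpha,i,j}B^\alpha_{ij}(1-B^\alpha_{ij})
 =\|A\|^2-\|A_\cS^\dg\|^2=b^2+O(c^2+bc).
\]
So each $B^\alpha$ is within $O(b^2+c^2)$ of a perfect matching, and any
stabilizer MUB can be relabeled to have these matchings. The same identity gives
the last assertion.
\end{proof}

From now on $\cM=\cM(\cS)$ and $D=R_\cS-R_\cM$. For small $\varepsilon$, the two
lemmas give
\begin{equation}\label{eq:D}
 \|D\|=O(\delta),\qquad |\varepsilon|\,\|D^\dg\|=O(\delta^2),\qquad
 \|D^\off\|^2\ge\delta^2/2 .
\end{equation}

\section{Stochastic extremality under weak anisotropy}\label{sec:extremality}

\subsection{A fourth-moment gap on the simplex}

For $t\ge0$, let $\mu_t$ be the probability measure on $\Delta$ with density
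proportional to $e^{-t^2|u|^2/2}$. By symmetry it has mean zero and covariance
$m_tI$ for some $m_t>0$. For $d\ge4$, put $\xi_i=v_i\cdot u$ and
\[
 r_t=\tfrac14\,\E_{\mu_t}\bigl[(\xi_1-\xi_2)^2(\xi_3-\xi_4)^2\bigr].
\]

\begin{lemma}[Distortion is cheaper than correlation]\label{lem:gap}
For $d\ge4$ and $t\ge0$, we have $t^2m_t<1$ and $r_t<m_t^2$. Let
$u\sim\mu_t^{\otimes(d+1)}$, and let $E$ be a symmetric $\nu\times\nu$ matrix
with $v_i^\tp E_{\alpha\alpha}v_i=0$ for all $\alpha,i$. Then
\begin{equation}\label{eq:variance}
 \Var(u^\tp Eu)=2m_t^2\|E^\off\|^2+2r_t\|E^\dg\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The field $ue^{-t^2|u|^2/2}$ has positive flux through $\partial\Delta$. The
divergence theorem gives $t^2m_t<1$.

The blocks of $u$ are independent and centered. This gives the first term of
\eqref{eq:variance}, and shows that each diagonal block contributes separately.
For one such block, put $e_{ij}=v_i^\tp E_{\alpha\alpha}v_j$. This matrix has
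zero diagonal and zero row sums, and $\sum e_{ij}^2=\|E_{\alpha\alpha}\|^2=:s$.
The quadratic form equals $\sum e_{ij}\xi_i\xi_j$ and has mean zero. In its
square, group the terms according to whether the two index pairs share two, one
or no indices. The coefficients in these groups sum to $2s$, $-4s$ and $2s$. The
variance is therefore
\[
 2s\,\E\bigl[\xi_1^2\xi_2^2-2\xi_1^2\xi_2\xi_3+\xi_1\xi_2\xi_3\xi_4\bigr]=2sr_t .
\]

It remains to prove $r_t<m_t^2$. The variables $s_i=1-\xi_i\ge0$ sum to $d$, and
their density is proportional to $\prod_i\pi(s_i)$, where
$\pi(s)=e^{-t^2s^2/2}\mathbf 1_{s\ge0}$. Condition on $S=s_1+s_2$ and
$S'=s_3+s_4$. Then $\xi_1-\xi_2$ and $\xi_3-\xi_4$ are independent, with
densities proportional to $e^{-t^2w^2/4}$ on $[-S,S]$ and $[-S',S']$. Their
second moments are $h(S)$ and $h(S')$, where $h$ is strictly increasing and
$h(0+)=0$. Thus
\[
 4r_t=\E[h(S)h(S')],\qquad 2m_t=\E h(S)=\E h(S').
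\]

For $d=4$ we have $S'=4-S$. For $d>4$, the density of $S'$ given $S$ is
proportional to $\pi^{*2}(s')\,\pi^{*(d-4)}(d-S-s')$. Since $\pi^{*(d-4)}$ is
log-concave, this law decreases with $S$ in the likelihood-ratio order. In both
cases $\E[h(S')\mid S]$ is nonincreasing in $S$. It is not constant, because it
tends to zero as $S\to d$. Its covariance with $h(S)$ is therefore strictly
negative.
\end{proof}

The last step is a strict form of the negative dependence of log-concave
variables conditioned on their sum \cite{JP}.

\subsection{Bounded thresholds}

\begin{proposition}\label{prop:bounded}
Let $a$ be admissible and $T<\infty$. There is $\varepsilon_T>0$ such that
$F_\cS(t)>F_{\cM(\cS)}(t)$ whenever $0<|\varepsilon|\le\varepsilon_T$,
$0<t\le T$ and $(b,c)\ne(0,0)$.
\end{proposition}

\begin{proof}
Constants in this proof may also depend on $T$.

\emph{Unions with small $c$.} Suppose that $\eta=c+|\varepsilon|$ is small. For
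$u\sim\mu_t^{\otimes(d+1)}$, define
\[
 \Lambda_t(Z)=\log\E e^{-u^\tp Zu/2}+\frac{m_t}2\Tr Z,\qquad
 g_t(E)=t^{-4}\Lambda_t\bigl(t^2((I+E)^{-1}-I)\bigr).
\]
Integrating the Gaussian density over $tK$ gives
\begin{equation}\label{eq:logF}
 \log F_\cS(t)=k(t)-\tfrac12\log\det R_\cS-\tfrac12t^2m_t\Tr R_\cS^{-1}
 +t^4g_t(R_\cS-I),
\end{equation}
where $k(t)$ does not depend on $\cS$. We compare each of the other terms with
its value at $\cM$.

Since $R_\cS=(I+C)^{1/2}(I+\varepsilon\widetilde A)(I+C)^{1/2}$ and $R_\cM$ is
orthogonally similar to $\Sigma_\varepsilon$,
\begin{equation}\label{eq:det}
 \log\det R_\cS-\log\det R_\cM=\log\det(I+C)=-\tfrac12c^2+O(c^3).
\end{equation}
For the trace, expand
\[
 (I+C)^{-1}=I-C+C^2+O(c^3),\qquad
 (I+\varepsilon\widetilde A)^{-1}
 =I-\varepsilon\widetilde A
 +\varepsilon^2\widetilde A^2(I+\varepsilon\widetilde A)^{-1}.
\]
By Lemma~\ref{lem:conservation}, $\Tr C=\Tr(C\widetilde A)=0$, and the
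off-diagonal blocks of $\widetilde A^2(I+\varepsilon\widetilde A)^{-1}$ are
$O(b+c)$. Hence
\begin{equation}\label{eq:trace}
 \Tr R_\cS^{-1}-\Tr R_\cM^{-1}=c^2+O(\eta c^2+\varepsilon^2bc).
\end{equation}

The function $\Lambda_t$ and its gradient vanish at zero. Since $K$ is compact,
the derivatives of $g_t$ up to order three are bounded near zero, uniformly for
$0<t\le T$. We can thus write
\[
 g_t(E)=\tfrac18\Var(u^\tp Eu)+\omega_t(E),\qquad
 \nabla\omega_t(E)=O(\|E\|^2),\quad \nabla^2\omega_t(E)=O(\|E\|).
\]
At $E_*=\varepsilon A_\cM$, the tilted law of $u$ is a product over the blocks.
Each factor is centered, because the Pauli group permutes each stabilizer basis
transitively and commutes with $A$. The derivative of $g_t$ at $E_*$ therefore
vanishes in every off-diagonal direction. The same holds for its quadratic part,
and so for $\omega_t$. By Taylor's formula and \eqref{eq:D},
\[
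 \omega_t(E_*+D)-\omega_t(E_*)
 =O(\varepsilon^2\|D^\dg\|+\eta\|D\|^2)=O(\eta\delta^2).
\]
By Lemma~\ref{lem:fourier}, formula \eqref{eq:variance} applies to both
$R_\cS-I$ and $E_*$. With \eqref{eq:off} and \eqref{eq:dg} it gives
\begin{equation}\label{eq:g}
 g_t(R_\cS-I)-g_t(E_*)
 =\tfrac14m_t^2\delta^2-\tfrac14r_t\varepsilon^2b^2+O(\eta\delta^2).
\end{equation}

Insert \eqref{eq:det}--\eqref{eq:g} into \eqref{eq:logF}, and use
$2t^2\varepsilon^2bc\le|\varepsilon|(c^2+t^4\varepsilon^2b^2)$. The result is
\begin{equation}\label{eq:expansion}
 \log\frac{F_\cS(t)}{F_\cM(t)}
 =\frac{(1-t^2m_t)^2}{4}\,c^2+\frac{m_t^2-r_t}{4}\,t^4\varepsilon^2b^2
 +O\bigl(\eta\,(c^2+t^4\varepsilon^2b^2)\bigr).
\end{equation}
By Lemma~\ref{lem:gap}, both fractions on the right are positive and continuous
on $[0,T]$. So there is $c_0>0$ such that the assertion holds when
$c,|\varepsilon|\le c_0$.

\emph{Unions with $c\ge c_0$.} Let $F^0$ denote distribution functions for
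$\Sigma=I$. Appendix~\ref{app:strict} gives $\kappa>0$ with
$F^0_\cS(t)\ge(1+\kappa)F^0_\cM(t)$ for $c\ge c_0$ and $0<t\le T$.

The spectrum of $\Sigma_\varepsilon$ lies in $[1-\beta,1+\beta]$, where
$\beta=O(|\varepsilon|)$. Its Gaussian density is at least $1-O(\beta)$ times
that of $(1-\beta)I$, and at most $1+O(\beta)$ times that of $(1+\beta)I$. The
set $\{M_\cS\le t\}$ is convex and contains zero, so its measure under $N(0,sI)$
decreases with $s$. Hence $F_\cS=(1+O(\varepsilon))F^0_\cS$, uniformly in $\cS$
and $t$. The gap $\kappa$ survives for small $\varepsilon$.
\end{proof}

\subsection{High thresholds}

The constants in \eqref{eq:expansion} are not uniform in $T$. At high thresholds
we use instead the dominance of pairs of exceedances, as in classical normal
comparison \cite{Berman}.

\begin{proposition}\label{prop:high}
Let $a$ be admissible. There are $T<\infty$ and $\varepsilon_1>0$ such that
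$F_\cS(t)>F_{\cM(\cS)}(t)$ whenever $0<|\varepsilon|\le\varepsilon_1$, $t\ge T$
and $(b,c)\ne(0,0)$.
\end{proposition}

\begin{proof}
All $N=d(d+1)$ energies have variance $1-1/d$. Normalize them to variance one,
and let $\tau$ be the normalized threshold. Let $\rho$ and $\rho^*$ be the
correlation matrices of $\cS$ and $\cM$. Let $\rho^0$ be that of a complete MUB
at $\varepsilon=0$. Its off-diagonal entries are $-1/(d-1)$ within a basis and
zero across bases. For small $\varepsilon$, the off-diagonal entries of $\rho^*$
are nonpositive. Every $d\times d$ block of these three matrices has zero row
sums.

Let $\overline\Phi$ be the standard normal tail. Let $P(r)$ be the probability
that two standard normals with correlation $r$ both exceed $\tau$. Plackett's
identity \cite{Plackett} reads
\[
 P'(r)=\frac{e^{-\tau^2/(1+r)}}{2\pi\sqrt{1-r^2}} .
\]
For $\tau\ge2$, it shows that $P$ is convex on $[-\frac12,\frac12]$ and that
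$P''\ge e^{-\tau^2}/(2\pi)$ on $[0,\frac12]$. Let $\rho_+$ be the largest
correlation between states in different bases of $\cS$. The zero row sums and
\eqref{eq:D} give $\delta=O(\rho_+)$. In particular $\rho_+>0$.

\emph{Small $\rho_+$.} Inclusion--exclusion gives
\[
 F_\cS=1-N\overline\Phi(\tau)+\sum_{\text{cross pairs}}P(\rho_{ij})
 +\mathcal E_\tau(\rho).
\]
A set of indices that contains a whole basis contributes zero, because the
energies of a basis sum to zero. We omit those sets. Then $\mathcal E_\tau$ is a
signed sum of joint exceedance probabilities over the remaining sets $J$, which
have $|J|\ge3$ or are pairs within a basis.

For each such $J$, the matrix $\rho^0_J$ is positive definite, and
$|J|^2/(\mathbf 1^\tp\rho^0_J\mathbf 1)>2$. On the orthant $z\ge\tau\mathbf 1$,
Cauchy--Schwarz gives
\[
 z^\tp\rho_J^{-1}z\ge\frac{|J|^2\tau^2}{\mathbf 1^\tp\rho_J\mathbf 1}.
\]
Differentiate the Gaussian density under the integral. We obtain $\kappa>0$ and a
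ball around $\rho^0$, both independent of $\tau$, on which the first two
derivatives of $\mathcal E_\tau$ are $O(e^{-(1+\kappa)\tau^2})$. Choose $r_0>0$
and $\varepsilon_1$ so that $\rho_+\le r_0$ puts $\rho$ and $\rho^*$ in this
ball, with all cross correlations in $[-\frac12,\frac12]$.

Now expand $\mathcal E_\tau$ at $\rho^*$. The matrix $\rho^*$ is invariant under
a transitive permutation group acting separately on each basis. So
$\nabla\mathcal E_\tau(\rho^*)$ is constant on each cross block, and the cross
blocks of $\rho-\rho^*$ contribute nothing to first order. On the pairs within a
basis, $\nabla\mathcal E_\tau(\rho^0)$ is constant, and
$\nabla\mathcal E_\tau(\rho^*)$ differs from it by
$O(|\varepsilon|e^{-(1+\kappa)\tau^2})$. Therefore
\[
 \mathcal E_\tau(\rho)-\mathcal E_\tau(\rho^*)
 =O\bigl((|\varepsilon|\|D^\dg\|+\|D\|^2)e^{-(1+\kappa)\tau^2}\bigr)
 =O\bigl(\rho_+^2e^{-(1+\kappa)\tau^2}\bigr).
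\]
The cross correlations sum to zero, so convexity gives
\[
 \sum_{\text{cross pairs}}\bigl(P(\rho_{ij})-P(0)\bigr)
 \ge P(\rho_+)-P(0)-P'(0)\rho_+\ge\frac{\rho_+^2e^{-\tau^2}}{4\pi}.
\]
This exceeds the error for all $\tau$ above a constant that is independent of
$\cS$ and $\varepsilon$.

\emph{Large $\rho_+$.} If $\rho_+>r_0$, merge the most correlated pair in the
union bound to get $1-F_\cS\le N\overline\Phi(\tau)-P(r_0)$. Bonferroni's
inequality gives $1-F_\cM\ge N\overline\Phi(\tau)-N^2\overline\Phi(\tau)^2$.
Finally, $P(r_0)/\overline\Phi(\tau)^2\to\infty$ by Plackett's identity.
\end{proof}

\subsection{Necessity of constant variance}

The converse needs neither Pauli invariance nor simplicity.

\begin{proposition}\label{prop:necessary}
Fix $d\ge2$. If $\Sigma$ is sufficiently close to $I$ and satisfies the MUB
principle, then $\Var X_\psi$ does not depend on $\psi$.
\end{proposition}

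\begin{proof}
Suppose that $\Sigma_j\to I$ are counterexamples. Write their variances as
$\bar v_j(1+\eta_jf_j(\psi))$, where $f_j$ has Haar mean zero, $\max|f_j|=1$ and
$0<\eta_j\to0$. The $f_j$ are quadratic polynomials in
$|\psi\rangle\langle\psi|$. So a subsequence converges uniformly to such a
polynomial $f\ne0$.

Fix $\lambda>0$, and put $s_j=(2\lambda/\eta_j)^{1/2}$ and
$t_j=s_j\bar v_j^{1/2}$. Uniformly in $\psi$,
\[
 \Prob(X_\psi>t_j)/\overline\Phi(s_j)\longrightarrow e^{\lambda f(\psi)} .
\]
If a union $\cS$ has distinct states, its correlations stay below a constant less
than one. Joint exceedances are then negligible, and
\[
 \Prob(M_\cS>t_j)/\overline\Phi(s_j)\longrightarrow
 \sum_{\psi\in\cS}e^{\lambda f(\psi)} .
\]
Apply the union bound to a complete MUB that dominates $\cS$. Unions with
distinct states are dense, and the set of complete MUBs is compact. So the
maximum of $\sum_{\psi\in\cS}e^{\lambda f(\psi)}$ over all unions is attained at
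a complete MUB $\cM_\lambda$. Each basis of $\cM_\lambda$ then maximizes
$\sum_ie^{\lambda f(\psi_i)}$ over all bases.

Let $\lambda\to0$ along a subsequence. We obtain a complete MUB each of whose
bases maximizes $\sum_if(\psi_i)$. By the $2$-design property these sums add to
zero, so the maximum is zero. The Haar mean is also zero. Hence $f$ sums to zero
on every basis.

For $d=2$, orthogonal states have equal variance, so $f=0$. For $d\ge3$,
Gleason's theorem \cite{Gleason}, applied to $1+f$, gives
$f(\psi)=\langle\psi|B|\psi\rangle$ with $B\in\fh$. By Jensen's inequality,
$\sum_ie^{f(\psi_i)}\le\Tr e^B$, with equality exactly for eigenbases of $B$.
Thus $B$ is diagonal in every basis of $\cM_1$, which forces $B=0$. In both cases
we have a contradiction.
\end{proof}

\subsection{Stochastic extremality theorem}

\begin{theorem}[Fourier criterion]\label{thm:main}
Let $d$ be a prime power and let $a$ be a simple profile. There is
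$\varepsilon_0=\varepsilon_0(d,a)>0$ such that, for
$0<|\varepsilon|\le\varepsilon_0$, the MUB principle holds for
$\Sigma_\varepsilon$ if and only if $\widehat a=-a$. In that case, for every
union $\cS$ that is not a stabilizer MUB, there is a stabilizer MUB $\cM$ with
\[
 \Prob(M_\cS\le t)>\Prob(M_\cM\le t)\qquad\text{for all }t>0 .
\]
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:necessary} and
Lemma~\ref{lem:fourier}. For sufficiency, take $T$ from
Proposition~\ref{prop:high} and apply Proposition~\ref{prop:bounded} with this
$T$. Both propositions use the same $\cM(\cS)$, which does not depend on $t$.
Lemma~\ref{lem:rounding} identifies the unions with $b=c=0$.
\end{proof}

\begin{corollary}[A single extremal probe]\label{cor:single}
For all sufficiently small $\varepsilon\ne0$, the following hold.
\begin{enumerate}
\item If $d\ge5$ is prime and $a$ is simple and anti-self-dual, then the standard
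MUB dominates every union. Up to labels and phases, it is the only union that
maximizes $W$.
\item If $d=2^n\ge4$ and $a$ is the Kramers profile, then every stabilizer MUB
dominates every union. The unions that maximize $W$ are exactly the complete MUBs
in which $\Theta$ permutes the states of each basis.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case there is only one stabilizer MUB. In the second, all stabilizer
MUBs have the same covariance up to relabeling, by the proof of
Lemma~\ref{lem:rounding}. Propositions~\ref{prop:bounded} and~\ref{prop:high}
give strict domination unless $b=c=0$, and in that case $R_\cS=R_\cM$. Now use
$W(\cS)=\int_0^\infty(1-F_\cS(t))\,dt$.
\end{proof}

\subsection{Scope of the theorem}

Theorem~\ref{thm:main} is not a classification of all Gaussian ensembles. The
radius $\varepsilon_0$ comes partly from compactness and is not explicit.
Sufficiency is not proved for non-simple profiles other than the Kramers profile,
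or for covariances that are not Pauli-invariant. For non-prime $d$ and simple
$a$, we do not claim that different stabilizer MUBs are comparable. As in
\cite{SF}, the competitors are unions of $d+1$ bases and not arbitrary sets of
states.

\section{Boundary for strongly anisotropic Hamiltonians}\label{sec:boundary}

\subsection{The criterion remains necessary for stabilizer MUBs}

\begin{proposition}\label{prop:global}
Let $\Sigma=I+A\ge0$ for an arbitrary profile $a$, and suppose that two
noncommuting Pauli operators have coefficients of positive variance. If every
union is dominated by a stabilizer MUB, then $\widehat a=-a$. In that case at
least $d+1$ Pauli coefficients have positive variance.
\end{proposition}

\begin{proof}
Suppose that $\widehat a\ne-a$. Write $H=\Sigma^{1/2}g$ with $g$ standard
Gaussian, and put $z_\psi=\Sigma^{1/2}Q_\psi$. Let $\psi_0$ attain
$\sigma=\max_\psi\|z_\psi\|$. Fix a stabilizer MUB $\cM$. Its mean variance is
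the Haar mean, which is less than $\sigma^2$. The variance is constant on each of
its bases, so one basis $\mathcal B$ has variance $\sigma_1^2<\sigma^2$.

For unit vectors $g_0$ near $z_{\psi_0}/\sigma$, we have
$\langle g_0,z_{\psi_0}\rangle>\sigma_1$ and
$\langle g_0,z_{\psi_0}\rangle\ge\langle g_0,z_\psi\rangle$ for all $\psi\in\cM$.
Noncommuting Pauli operators have no common eigenvector. We may therefore choose
$g_0$ so that $\psi_0$ is not an eigenvector of $\Sigma^{1/2}g_0$. Let $\phi$ be
a top eigenvector of this matrix, and choose $s$ with
$\langle g_0,z_{\psi_0}\rangle<s<\langle g_0,z_\phi\rangle$.

Form $\cS$ by replacing $\mathcal B$ with a basis that contains $\phi$. The open
set $\{g:X_\phi>1>M_\cM\}$ contains $g_0/s$. So, as $t\to\infty$,
\begin{align*}
 F_\cM(t)-F_\cS(t)
 &\ge\Prob(X_\phi>t>M_\cM)-\Prob\bigl(\max_{\psi\in\mathcal B}X_\psi>t\bigr)\\
 &\ge e^{-(1+o(1))t^2/(2s^2)}-d\,\overline\Phi(t/\sigma_1)>0 .
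\end{align*}
A stabilizer MUB that dominates $\cS$ thus has a strictly heavier tail than $\cM$
for all large $t$. This cannot happen for each of the finitely many $\cM$. Hence
$\widehat a=-a$. The variance is then a positive constant, so each of the $d+1$
Lagrangians of a stabilizer MUB carries a nonzero coefficient.
\end{proof}

In particular, stabilizer MUBs fail to dominate for every noncommuting ensemble
on $n$ qubits that has at most $2^n$ independent Gaussian Pauli terms.

\subsection{Exact asymptotic loss in the SYK model}

Fix an even $q\ge2$. On $n$ qubits, let $H=\sum_Ig_I\gamma_I$, where the
$\gamma_I$ are the $\binom{2n}{q}$ Hermitian Majorana monomials of degree $q$ and
the $g_I$ are independent standard normals. We use the commutation-index estimate
of Anschuetz, Chen, Kiani and King \cite{ACKK}:
\begin{equation}\label{eq:index}
 \sigma^2:=\max_\psi\sum_I\langle\psi|\gamma_I|\psi\rangle^2
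 =(1+o(1))\binom{n}{q/2}\qquad(n\to\infty).
\end{equation}
The Fock vacuum has variance exactly $\binom n{q/2}$.

\begin{theorem}[A complete MUB is worth one basis]\label{thm:syk}
Let $d=2^n$ and $n\to\infty$. The largest expected maximum over single bases, and
the largest over all complete MUBs, are both $(\sqrt2+o(1))\,\sigma\sqrt{\log d}$.
The largest over all unions is $(2+o(1))\,\sigma\sqrt{\log d}$.
\end{theorem}

\begin{proof}
Any $k$ bases give $W\le\sigma\sqrt{2\log(kd)}$. A complete MUB satisfies
$\sum_{\psi\in\cM}X_\psi^2=\Tr H^2$. Its variances $v_\psi\le\sigma^2$ therefore
sum to $L:=d\binom{2n}q\le L\sigma^2$. With $u=\sigma\sqrt{2\log L}$,
\[
 W(\cM)\le u+\sum_\psi\E(X_\psi-u)_+
 \le u+\sum_\psi\frac{v_\psi}{u}e^{-u^2/(2\sigma^2)}\le u+\frac{\sigma^2}{u}.
\]
This proves the upper bounds. Every basis belongs to a unitary image of a
complete MUB. It remains to construct $k$ bases with
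$W\ge(1-o(1))\sigma\sqrt{2\log(kd)}$, for $k=1$ and for $k=d+1$.

Take $k$ groups of $\ell=\lfloor d/n^2\r floor$ states, each an independent
Haar-random $SO(2n)$ rotation of the vacuum. Their normalized vectors
$(\langle\gamma_I\rangle)_I$ are rotations of one unit antisymmetric $q$-tensor
$\zeta$. The one-index reduced matrix of $\zeta$ is real, symmetric and
$U(n)$-invariant, so it equals $I/(2n)$. Consequently the function
$\Omega\mapsto\langle\zeta,\Omega^{\otimes q}\zeta\rangle$, which has mean zero,
is $q/\sqrt{2n}$-Lipschitz on $SO(2n)$. By concentration on $SO(2n)$ \cite{GM}, it
exceeds $n^{-1/4}$ with probability at most $2e^{-c_qn^{3/2}}$ for some $c_q>0$.
With probability tending to one, all correlations between the sampled energies
are therefore at most $n^{-1/4}$.

The spin group acts irreducibly on the even-parity subspace, so two samples have
mean squared overlap $2/d$. The Gram matrix $\Gamma$ of a group thus satisfies
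$\E\|\Gamma-I\|^2\le2\ell/n^2$. Polar decomposition replaces the group by
orthonormal vectors, with total squared displacement
$\|\Gamma^{1/2}-I\|^2\le\|\Gamma-I\|^2$. By Markov's inequality, there is a sample
with small correlations in which at least half of the $k\ell$ states move by
$O(1/n)$. Complete each orthonormal group to a basis.

We have $\|X_\phi-X_\psi\|_{L^2}\le2\sigma\|\phi-\psi\|$. With \eqref{eq:index},
this shows that the energies of those $k\ell/2$ states have pairwise
$L^2$-distances at least $(\sqrt2-o(1))\sigma$. The Sudakov--Fernique inequality
gives $W\ge(1-o(1))\sigma\sqrt{2\log(k\ell/2)}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The design property as a constraint}

A $2$-design must reproduce the Haar mean of the energy variance. When that
variance is far from constant, this forces most of its states to be poor probes,
and this is the source of the loss in Theorem~\ref{thm:syk}. When the variance is
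constant, the constraint costs nothing, but it also fails to identify the optimum.
For a simple anti-self-dual profile and small $\varepsilon\ne0$, every
non-stabilizer complete MUB is a $2$-design and is strictly suboptimal at every
positive threshold.

\subsection{Remaining anisotropies}

Proposition~\ref{prop:global} leaves anti-self-dual profiles as the only
noncommuting Pauli-invariant candidates for domination by stabilizer MUBs, at any
strength. We do not know how far along such a direction domination persists. The
Kramers line is the natural test case. A second question is whether simplicity
can be dropped from Theorem~\ref{thm:main}. It is used only in
Lemma~\ref{lem:rounding}.

\section{Conclusion}

For weak Pauli anisotropy with a simple profile, complete MUBs dominate all
unions of $d+1$ bases exactly when the profile is anti-self-dual, or equivalently
when all pure states have the same energy variance. This produces anisotropic
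ensembles that satisfy the MUB principle exactly, in every prime-power dimension
$d\ge4$. The restriction on the variance matters: for SYK Hamiltonians of fixed
degree, the best complete MUB asymptotically gains nothing in expected maximum
over the best single basis.

\appendix

\section{Uniform strictness in the isotropic model}\label{app:strict}

We first show that $F^0_\cS(t)>F^0_\cM(t)$ when $C\ne0$ and $t>0$. This is the
self-convolution argument of \cite{NT,Milman}, included to cover several blocks
and singular covariances.

Let $\varphi$ be the standard Gaussian density on $\R^{d-1}$, and let $p_0$ be its
normalized restriction to $t\Delta$. Let $p_{j+1}$ be the density of
$(\xi+\xi')/\sqrt2$, where $\xi,\xi'$ are independent with density $p_j$. The
functions $f_j=p_j/\varphi$ satisfy
\[
 f_{j+1}(z)=\int f_j\Bigl(\frac{z+y}{\sqrt2}\Bigr)
 f_j\Bigl(\frac{z-y}{\sqrt2}\Bigr)\varphi(y)\,dy ,
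\]
so they are bounded and log-concave.

Put $\theta_j=\E\prod_\alpha f_j(Y_\alpha)$ with $Y\sim N(0,I+C)$. Then
$\theta_0=F^0_\cS(t)/F^0_\cM(t)$. Write $\theta_j^2$ using two independent copies
of $Y$, and condition on their sum. Each factor is then even and log-concave in
the difference. Royen's inequality \cite{Royen} states that such functions are
positively correlated under any centered Gaussian law, so
$\theta_j^2\ge\theta_{j+1}$.

By the local central limit theorem, $p_j$ converges uniformly to the density of
$N(0,t^2m_tI)$. Fatou's lemma gives
\[
 \liminf_j\theta_j\ge\det\bigl(I+(1-t^2m_t)C\bigr)^{-1/2}>1 .
\]
The last inequality holds because $\Tr C=0$, $C\ne0$ and $0<t^2m_t<1$. Hence
$\theta_0>1$.

To make this uniform, write
\[
 \frac{F^0_\cS(t)}{F^0_\cM(t)}
 =\frac{\int_{\{M_\cS<1\}}e^{-t^2\|H\|^2/2}\,dH}{\int_Ke^{-t^2|u|^2/2}\,du}.
\]
The right side is lower semicontinuous in $(\cS,t)$ for $t\ge0$. At $t=0$ it
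equals $\det(I+C)^{-1/2}$, which lies in $(1,\infty]$ when $C\ne0$. Its infimum
over the compact set $\{c\ge c_0\}\times[0,T]$ is therefore greater than one.

\end{document}
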